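# A Depth Dichotomy for Finite-Precision Message Passing on Degree-Matched Sparse Block Models: √log n or log n

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical graph-level benchmarks ask a model to recognize how communities are arranged or how large they are. Flat Message Passing Neural Networks (MPNNs) often fail on them, although the Weisfeiler-Lehman test poses no obstacle. We determine the order of the depth that such tasks require when each layer produces $b$ bits per node. The two classes are sparse stochastic block models with fixed positive parameters and the same expected degree $d>1$ at every node. Node features carry no community information, and the readout is arbitrary. We show that, for $b=o(\log n)$, the power of a depth-$L$ network is that of counting cycles up to a length of order $bL^2/\log n$, as long as this ratio stays bounded. This leads to a dichotomy. Suppose the classes are distinguishable, random node features are allowed, and $b$ exceeds a constant. Then high accuracy takes $\Theta(\sqrt{\log n/b})$ layers if the models differ in an eigenvalue of modulus at least $\sqrt d$, and $\Theta(\log n/b)$ layers otherwise. Idealized versions of the Macro-Hierarchies and Granular-Hierarchies benchmarks fall on opposite sides. At large degree, exact modularity pooling solves both with one layer.

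## 1 Introduction

Graph pooling is meant to expose structure that message passing has difficulty finding. To measure this benefit, Sbicego, Dong and Thanou [1] introduced two benchmarks built from stochastic block models. In Macro-Hierarchies, the communities form a ring or a bipartite pattern. In Granular-Hierarchies, they have equal or unequal sizes. At medium difficulty their pooled-substructure network, PSA-GNN, solves both, while a flat MPNN stays near chance. They note that enough layers would solve either task in principle. This leaves open how many layers are needed, and hence how much pooling saves.

The usual theory does not answer this question. Expressivity results compare MPNNs with colour refinement [2], which is very powerful on sparse random graphs [3]. Communication lower bounds rely on bottleneck cuts and restricted readouts [4, 5]. Local convergence controls averages of node embeddings, but not their fluctuations or a few exceptional nodes. A readout can use both.

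We bound the total variation distance between everything a finite-precision network computes on the two classes, and we match the bound with explicit networks. Throughout, the classes are sparse block models with positive parameters and a common expected degree. Our contributions are as follows.

- **A Lower Bound for Every Readout (Section 3.1).** If $bL(1+L/k)\le c\log n$, no network beats counting the cycles of length at most $k$. This includes learned dense pooling, followed by any computation on the coarsened graph.
- **Matching Networks and a Dichotomy (Section 3.2).** With random features and $b_0\le b=o(\log n)$, depth $O(\sqrt{k\log n/b})$ suffices to count these cycles. Depth therefore enters quadratically, and communities can be detected with $o(\log n)$ bits per node in total.
- **A Separation of the Two Benchmarks (Section 4).** With constant features, large $d$ and $b_0\le b\le(\log n)^{1/3}$, the idealized ring-versus-bipartite task takes $\Theta(\sqrt{\log n/b})$ layers. The even-versus-uneven task takes $\Theta(\log n/b)$.

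## 2 Background

**Notation.** Double braces denote multisets. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

**Definition 1 (Degree-matched block models).** A block model consists of a positive probability vector $\pi$ on $[q]$ and a symmetric matrix $W$ with positive entries. The $n$ nodes receive independent labels $\sigma_v\sim\pi$, and each edge $uv$ is present independently with probability $W(\sigma_u,\sigma_v)/n$. We require that every row of $M=(W(a,a')\pi_{a'})_{a,a'}$ sums to the same $d>1$, and we write $\psi=W/d$. A *task* is a fixed pair of such models with the same $d$. Primes refer to the second model.

**Definition 2 ($b$-bit networks).** Nodes have i.i.d. features $\omega_v$ of any law, independent of the labelled graph. Constant features are a special case. Layer $t\le L$ computes
$$h_v^t=F_t\big(\omega_v,\;h_v^{<t},\;\{\!\{h_u^{<t}:u\sim v\}\!\}\big)\in\{0,1\}^b .$$
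We call $h_v=(h_v^1,\dots,h_v^L)$ the *transcript* of $v$. The output is a binary function of the *view*
$$\big(\omega_v,\;h_v,\;\{\!\{h_u:u\sim v\}\!\}\big)_{v\in[n]} .$$
All functions are arbitrary measurable maps and may depend on $n$. The network is *plain* if $F_t$ reads only $\omega_v$ and layer $t-1$, and the output depends only on $\{\!\{h_v^L\}\!\}$.

For a standard MPNN, $b$ is width times precision. The *advantage* of a network is the absolute difference between its acceptance probabilities under the two models. Advantage $0$ is chance, and advantage $1$ is perfect accuracy.

**Short cycles.** The numbers of cycles of fixed lengths $j\ge3$ converge jointly, with all moments, to independent Poisson variables with means $\lambda_j=\operatorname{tr}(M^j)/2j$ [6, 7, 8]. For $k\in\{2,3,\dots,\infty\}$, put
$$\delta_k=d_{\rm TV}\Big(\bigotimes_{3\le j\le k}{\rm Po}(\lambda_j),\ \bigotimes_{3\le j\le k}{\rm Po}(\lambda'_j)\Big).$$
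For finite $k$, this is the best limiting advantage of a test that counts cycles up to length $k$. We have $\delta_2=0$ and $\delta_k\uparrow\delta_\infty$.

**Spectra.** Call a task *cospectral* if $M$ and $M'$ have the same nonzero eigenvalues, with multiplicity. Then $\delta_\infty=0$. Call it *spectrally separated* if their multisets of eigenvalues of modulus at least $\sqrt d$ differ.

By Kakutani's theorem, $\delta_\infty=1$ exactly when $\sum_j(\sqrt{\lambda_j}-\sqrt{\lambda_j'})^2=\infty$. Since $\operatorname{tr}M^j\sim d^j$, the terms have order $(\operatorname{tr}M^j-\operatorname{tr}M'^j)^2/(jd^j)$. If $\mu>0$ is the largest modulus at which the spectra differ, the trace difference is $O(\mu^j)$, and it has this order along at least one parity of $j$. Hence
$$\delta_\infty=1\iff\text{the task is spectrally separated.}\tag{1}$$

## 3 From Finite Precision to Cycle Counting

### 3.1 What a Shallow Network Can See

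Our first result says that a network with few bits learns nothing about the class beyond the short-cycle counts.

**Theorem 3.** For every task there is $c>0$ such that, for every fixed $k\in\{2,3,\dots,\infty\}$, all $b$-bit networks with
$$bL\,(1+L/k)\le c\log n$$
have advantage at most $\delta_k+o(1)$.

With $k=2$, every network with $bL^2=o(\log n)$ performs at chance, however strong the communities are. With $k=\infty$, a cospectral task stays at chance until $bL$ has order $\log n$.

The proof cuts each edge whose pair of transcripts is common. Cut edges with the same pair can be rewired without changing the view. We show that only the cycles left uncut affect the likelihood ratio. To see why $L^2$ appears, suppose an edge of a $j$-cycle carries some pair with probability about $4^{-bL}$. Chaining $O(L/j)$ opened copies of the cycle produces that pair in a tree with probability $2^{-O(bL^2/j)}$. The pair is therefore common unless $bL^2/j$ is at least of order $\log n$.

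Theorem 3 also covers learned dense pooling [9, 10]. If the assignments $\mathbf S$ and features $\mathbf X$ are computed from the transcripts, the view determines $\mathbf S^\top\mathbf A\mathbf S$ and $\mathbf S^\top\mathbf X$. All later layers, at any precision, are then part of the readout.

Virtual nodes and node-dropping schemes [11] also return global information to the nodes. The next result covers them at finite precision, provided that nodes with tied scores are kept or dropped together.

**Proposition 4.** Suppose that, before each layer, a controller reads the current view and sends the same $b$ bits to every node. Theorem 3 still holds for finite $k$. It also holds for $k=\infty$ on cospectral tasks.

### 3.2 Matching Networks

Let $\delta_k^{\rho}$ be defined as $\delta_k$, with all means multiplied by $\rho$. Equivalence (1) holds for $\delta^\rho_\infty$ as well.

**Theorem 5.** For every task there are $C,\rho>0$ with the following property. For each finite $k\ge3$ and $\varepsilon>0$ there is $b_0$ such that, for large $n$, a plain $b$-bit network of depth at most $C\sqrt{k\log n/b}$ achieves

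- (a) advantage at least $\delta_k-\varepsilon$ with random features, if $b_0\le b=o(\log n)$;
- (b) advantage at least $\delta_k^{\rho}-\varepsilon$ with constant features, if $b_0\le b\le(\log n)^{1/3}$.

A node on a suspected cycle sends a fingerprint both ways around it. The fingerprint is too short to be unique, so many paths also pass this test. However, a true cycle looks like an infinite chain of successful tests. Checking $L/k$ consecutive tests, each on about $bL$ bits, reduces the false-positive rate to $2^{-\Omega(bL^2/k)}$.

Theorems 3 and 5 together yield the dichotomy.

**Theorem 6.** Consider a task for which some test on the full graph has advantage tending to one. For every sufficiently small $\varepsilon>0$ there is $b_0$ such that the following holds for $b_0\le b=o(\log n)$. The least depth of a $b$-bit network with advantage at least $1-\varepsilon$, random features allowed, is
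$$\Theta\Big(\sqrt{\tfrac{\log n}{b}}\Big)\ \text{ if the task is spectrally separated,}\qquad \Theta\Big(\tfrac{\log n}{b}\Big)\ \text{ otherwise.}$$
The constants depend on the task and on $\varepsilon$.

The proofs are in Appendices A and B.

## 4 Characterizing Hierarchical Benchmarks

We now apply these results to idealized versions of the benchmarks in [1]. The number of communities is fixed, their sizes grow with $n$, and expected degrees are matched exactly.

**Macro-Hierarchies.** Take six equal communities and $\psi=\frac13\mathbf 1\mathbf 1^\top+2(I+N)$. Here $N$ is the random-walk matrix of the ring $C_6$ in one class and of $K_{3,3}$ in the other. The nonzero eigenvalues of $M/d$ are $1,\frac12,\frac12,\frac16,\frac16$ and $1,\frac13,\frac13,\frac13,\frac13$, respectively. The task is spectrally separated for $d\ge4$.

**Granular-Hierarchies.** Take $q\ge2$ communities and $\psi(a,a')=1-\alpha+\alpha\mathbf 1[a=a']/\pi_a$, with $0<\alpha<1$. The vector $\pi$ is uniform in one class and non-uniform in the other. Then $M=d\big((1-\alpha)\mathbf 1\pi^\top+\alpha I\big)$ has eigenvalue $d$ once and $\alpha d$ with multiplicity $q-1$, whatever the sizes. The task is cospectral.

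**Theorem 7.** Let $d$ be a sufficiently large constant and let $0<\varepsilon<1$. There is $b_0$ such that the following hold for constant features and $b_0\le b\le(\log n)^{1/3}$.

- (a) Advantage $1-\varepsilon$ on Macro-Hierarchies takes depth $\Theta(\sqrt{\log n/b})$.
- (b) Advantage $1-\varepsilon$ on Granular-Hierarchies takes depth $\Theta(\log n/b)$.
- (c) On both tasks, pooling by a partition of maximum modularity gives advantage tending to one. It suffices to follow it with one $b$-bit layer on the padded subgraphs of [1] and a readout based on sums.

The proof is in Appendix C.

## 5 Related Work

**Limits of message passing and pooling.** The closest work is by Loukas [4, 5], who bounds depth times width through communication across a cut. Theorem 3 needs no bottleneck, lets the readout see every node, and has a quadratic dependence on depth. Adam-Day et al. [12] show that fixed architectures converge to constant outputs on random graphs, whereas our networks may change arbitrarily with $n$. Baranwal [13] studies depth for node classification with informative features. Expressivity results for pooling [1, 14, 15] concern individual pairs of graphs.

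**Distributed computing.** Rybicki et al. [16] study anonymous algorithms on random graphs. Our chaining lemma is a probabilistic form of the covering and cycle-gluing arguments of Angluin [17] and of Göös and Suomela [18]. Sending random names around an anonymous ring goes back to Itai and Rodeh [19]. A $\sqrt{\log n}$ bound that arises by multiplying time and path length appears in [20], for colouring oriented graphs.

**Block models.** Cycle counts as tests, and as the source of the likelihood ratio at weak signal, are due to [6, 7]. Theorem 3 shows that they govern a finite-precision view at every signal strength. Our rewiring is a coloured configuration model in the sense of Bordenave and Caputo [21].

## 6 Conclusion

On degree-matched sparse block models, the spectrum of the community structure decides how deep a finite-precision network must be. A difference in large eigenvalues becomes visible at depth $\sqrt{\log n/b}$. Other differences, including community sizes, need depth $\log n/b$ for high accuracy. Learned dense pooling does not change these bounds, while structure-based pooling can remove them.

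The results are asymptotic, and their constants do not predict accuracy on the graphs of about 200 nodes used in [1]. The upper bounds construct networks and say nothing about training. Those of depth $\log n/b$ use a readout over all layers. Theorem 7(c) concerns exact modularity maximization, for which Leiden is only a heuristic.

## Appendix Overview

- **Appendix A** proves the lower bounds, Theorem 3 and Proposition 4.
- **Appendix B** constructs the networks and proves Theorems 5 and 6.
- **Appendix C** treats the benchmarks and proves Theorem 7.

## A Proofs of the Lower Bounds

**Assumptions.** Put $\kappa=1/200$ and $B=n^{\kappa/10}$, and let $w$ be the largest entry of $W$ and $W'$. We assume $bL\le c\log n$, where $c\le\kappa/100$ is small. Until Section A.6, $k\ge2$ is finite. Implied constants may depend on the task and on $k$, but $c$ does not depend on $k$. All estimates are uniform over networks.

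We work in a Poisson model. Given the labels, each ordered pair $(u,v)\in[n]^2$ carries an independent ${\rm Po}(W(\sigma_u,\sigma_v)/2n)$ number of arcs. The network ignores directions and counts neighbours with multiplicity, a loop counting twice. Loops and double edges are cycles of lengths 1 and 2, and the Poisson limit for cycle counts includes them.

Conditioned on simplicity, this model is within $o(1)$ of Definition 1 in total variation. Indeed, $P(\text{simple}\mid\sigma)$ tends in probability to a positive constant, so the law of the labels changes by $o(1)$. Each edge probability changes from $p$ to $p/(1+p)$, at a total squared Hellinger distance of $O(1/n)$.

### A.1 Local Structure

The *size* of a subgraph counts its vertices and edge ends. A depth-$r$ neighbourhood consists of the edges incident to vertices at distance less than $r$. To *decorate* a graph, attach an independent Poisson($d$) Galton–Watson tree at each vertex, and add features and random edge directions. Labels, when needed, are drawn with weights $\prod_v\pi_{\sigma_v}\prod_{uv}\psi(\sigma_u,\sigma_v)$. On a tree, each label then has law $\pi$, independently of the unlabelled data.

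**Lemma 8.** There is $c_0>0$ such that, for $r\le c_0\log n$ and large $n$, we have $rw^r\le B$ and the following hold, both in the Poisson model and in Definition 1.

1. Except with probability $n^{-10}$, all degrees are at most $\log n$ and every ball of radius $10r$ has size at most $B$. The same size bound holds for each decorated component in part 3.
2. Except with probability $n^{-1/2}$, no ball of radius $10r$ contains two cycles.
3. Let $F$ be a disjoint union of boundedly many paths and cycles, each with at most $r$ vertices. Count the embeddings of $F$ whose neighbourhood, of a given depth at most $r$, is $F$ with disjoint trees attached, has size at most $B$ per component, and has a property $\mathcal A$. The expected count is
$$\big(1+O(B^2/n)\big)\prod_{\text{paths}}n\,d^{\#\text{edges}}\prod_{\text{cycles}}\operatorname{tr}M^{\text{length}}$$
times the probability that decorated $F$ satisfies $\mathcal A$ and the size bound.

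*Proof.* Parts 1 and 2 are standard; see [22]. The exploration is dominated by a branching process of mean $w$, whose normalized generation sizes have a uniformly bounded exponential moment. A ball with two cycles contains a minimal connected subgraph with two cycles and $O(r)$ vertices. The expected number of these is $r^{O(1)}w^{O(r)}/n$.

For part 3, fix a labelled neighbourhood with $s=O(B)$ vertices, of which $s_0$ are interior. A given embedding occurs with probability $\prod_v\pi_{\sigma_v}\prod_{uv}(W(\sigma_u,\sigma_v)/n)\cdot e^{-ds_0+O(s^2/n)}$, because every row of $M$ sums to $d$. There are $n^s(1-O(s^2/n))$ embeddings. Dividing by the symmetries of the attached trees and summing over labels and shapes gives the claim. ∎

Let $f$ be a function of the depth-$r$ neighbourhood of a vertex, with $|f|\le B^2$. Let $\bar f$ be its mean at a decorated vertex. Part 3, for one and for two vertices, gives $\mathbb E(\sum_vf(v)-n\bar f)^2=O(nB^6)$. Therefore
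$$P\Big(\big|\textstyle\sum_vf(v)-n\bar f\big|>n^{1/2+2\kappa}\Big)=O(n^{-3\kappa}).\tag{2}$$

### A.2 Rare Edges

The *type* of an arc $(u,v)$ is $(h_u,h_v)$. Let $\nu$ be the law of the type of a single decorated arc, which is the same for both models. A type $\tau$ is *rare* if $\nu(\tau)<n^{-\kappa}$, and *common* otherwise. There are at most $n^\kappa$ common types. The rare types have total mass at most $4^{bL}n^{-\kappa}\le n^{-\kappa/2}$.

Put $R=10^4L$ and $r=R+2L+k+2$. Choose $c$ so that $r\le c_0\log n$ for large $n$.

**Lemma 9.** Except with probability $O(n^{-1/2})$, no path of $R$ edges is entirely rare. Suppose further that $bL\le c\Lambda$, where $\Lambda=k\log n/(L+k)$. Then, except with probability $O(e^{-\kappa\Lambda/10})$, no cycle with length in $(k,R]$ has a rare edge.

*Proof.* Consider an edge of a decorated two-sided infinite path. On each side, the first $L$ generations have density $Z_L/d^L$ with respect to a Galton–Watson tree, where $Z_L$ is the size of generation $L$ [23]. This density has second moment at most $d/(d-1)$. By Cauchy–Schwarz, for every set $S$ of types,
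$$P(\text{this edge has its type in }S)\le\tfrac{d}{d-1}\sqrt{\nu(S)}.\tag{3}$$

**Paths.** The type of a path edge depends only on the decorations of the $2L$ nearest path vertices. A decorated path with $3200L+2$ vertices thus has $1600$ edges with independent types, each obeying (3). All of them are rare with probability $O(n^{-1600\kappa/4})=O(n^{-2})$. By Lemma 8, except with probability $O(B/n)$, no entirely rare path of this length has an acyclic depth-$L$ neighbourhood.

A path of $R$ edges contains three such segments at mutual distances above $2L+2$ along the path. The surrounding ball has at most one cycle. If it has one, delete an edge $xy$ of that cycle which is not on the path. In the resulting tree, each of $x,y$ is within distance $L+1$ of at most one segment. The third segment has an acyclic neighbourhood. This proves the first claim.

**Cycles.** Let $p_\tau$ be the probability that a given edge of a decorated $j$-cycle has type $\tau$. Take $2\lceil L/j\rceil$ independent copies and open each at that edge. Chain them together as part of a decorated infinite path.

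Suppose the opened edge had type $\tau$ in every copy. Then a vertex at distance at least $t$ from the rest of the infinite path has the same first $t$ embeddings as in its own cycle. This follows by induction on $t$, since across each junction a vertex receives what it received across the opened edge. So the middle junction has type $\tau$, and (3) gives
$$p_\tau^{\,2\lceil L/j\rceil}\le\tfrac d{d-1}\sqrt{\nu(\tau)}.$$
For rare $\tau$ and large $n$, it follows that $p_\tau\le e^{-\kappa\Lambda_j/5}$, where $\Lambda_j=j\log n/(L+j)\ge\Lambda$.

By Lemma 8, the failure probability is at most
$$O(n^{-1/2})+\sum_{k<j\le R}2qd^j\,4^{bL}e^{-\kappa\Lambda_j/5}.$$
The hypothesis forces $L=O(\sqrt{\log n})$. Hence $j\log d=o(\Lambda_j)$ and $\log R=o(\Lambda)$. Since $4^{bL}\le e^{2c\Lambda}$, the claim follows. ∎

### A.3 Cutting the Graph

**Fixing the short cycles.** Fix a bounded collection $\mathcal C$ of disjoint cycles on $[n]$, with lengths in $[3,k]$. Let $\mathcal E$ be the event that these are exactly the cycles of length at most $k$.

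Define $P^+$ by reweighting the labels with $\prod_{uv\in\mathcal C}\psi(\sigma_u,\sigma_v)$, drawing the Poisson arcs, and adding $\mathcal C$ with random directions. Then $P^+(\cdot\mid\mathcal E)=P(\cdot\mid\mathcal E)$. Let $Q^+$ be the same construction for $W\equiv d$.

On isomorphism-invariant events, $P^+$ is $P$ biased by the number of copies of $\mathcal C$, by the Mecke formula. The Poisson limit and Cauchy–Schwarz therefore give
$$P^+(\mathcal E)=\Omega(1),\qquad P^+(\mathcal A)=O\big(\sqrt{P(\mathcal A)}\big),\qquad P(\mathcal A\mid\mathcal E)=O(P(\mathcal A))\tag{4}$$
for invariant $\mathcal A$. The expected number of cycles of length at most $k$ is bounded under $P^+$.

**Pieces.** Cut every common arc outside $\mathcal C$ into an out-stub and an in-stub, both marked with its type. Call the resulting components *pieces*. Let $\Xi$ record the features, transcripts, uncut arcs and stubs. It determines the view. Let $m_\tau$ be the number of cut arcs of type $\tau$.

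Any rematching of stubs within types preserves all transcripts, by induction over layers, and hence preserves $\Xi$. The Poisson weight of a multigraph is proportional to the number of matchings that produce it. So under $Q^+$, given $\Xi$, the matchings are independent and uniform.

Let $\widehat\Xi$ also record $\sigma$ and, for each stub, the label at its other end. The *kind* of a stub consists of its type, its direction and these two labels. Under $P^+$, given $\widehat\Xi$, the $m_s$ stubs of kind $s$ are matched uniformly to those of the opposite kind $\bar s$. Let $n_\ell(s,s')$ count the ordered pairs of distinct stubs of kinds $\bar s,s'$ whose vertices are at distance $\ell$ in one tree piece.

**Label statistics.** For common $\tau$, let $Y_\tau\in\mathbb R^{2q}$ list the label counts of the vertices carrying its out-stubs and its in-stubs, each centred by $m_\tau\pi$. Let $Y_0$ be the vertex label counts, centred by $n\pi$. Put $y=Y/\sqrt n\in\mathbb R^D$, where $D=O(n^\kappa)$. Define the probability measure
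$$\mu_\Xi(\sigma)=\frac1{\Psi(\Xi)}\prod_v\pi_{\sigma_v}\prod_{uv\text{ uncut}}\psi(\sigma_u,\sigma_v).$$
Under $\mu_\Xi$ the pieces are independent. The contribution $y^\circ$ of the tree pieces to $y$ has mean zero. Let $\Sigma(\Xi)$ be its covariance. If each piece has at most one cycle, summing out leaves gives
$$\Psi(\Xi)=\prod_{\text{uncut cycles}}\operatorname{tr}\big((M/d)^{\text{length}}\big).\tag{5}$$

**Good configurations.** We call $\Xi$ *good* if (G1)–(G3) hold, and $\widehat\Xi$ good if (G4) holds too.

- (G1) Degrees are at most $\log n$. Each piece has size at most $B$ and at most one cycle. The cyclic pieces have total size at most $n^{2\kappa}$.
- (G2) Each $m_\tau$, and each entry of $n\Sigma(\Xi)$ for both models, is within $2n^{1/2+2\kappa}$ of a deterministic centre.
- (G3) The only uncut cycles of length at most $k$ are those of $\mathcal C$.
- (G4) We have $|y|\le n^{3\kappa}$. Each $m_s$, and each $n_\ell(s,s')$ with $\ell\le k$, is within $2n^{1/2+2\kappa}$ of a deterministic centre.

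Condition (G1) follows from Lemmas 8 and 9, together with Markov's inequality, which allows at most $n^\kappa B$ cycles of length at most $r$.

On these events, each of the $O(n^{2\kappa})$ counts above, and each coordinate of $Y$, is a sum $\sum_vf(v)$ as in (2), up to an error $n^{3\kappa}$ from cyclic pieces. We set $f=0$ where the local size or path-length bound fails, and we take $n\bar f$ as the centre. The centres in (G2) do not depend on which model generated the graph. The centre of $Y$ is zero. Up to negligible errors, the centre of $m_\tau$ is $\bar m_\tau=dn\nu(\tau)/2$, and that of $m_s$ is $\bar m_\tau\pi_a\pi_{a'}\psi(a,a')=\Omega(n^{1-\kappa})$.

By (2), (4) and a union bound, conditions (G1), (G2) and (G4) hold except with $P^+$-probability $O(n^{-\kappa/2})$. Condition (G3) holds on $\mathcal E$.

### A.4 Short Cycles Created by Rematching

**Lemma 10.** There is a bounded deterministic sequence $\gamma_n$ such that $P^+(\mathcal E\mid\widehat\Xi)=e^{-\gamma_n}+o(1)$, uniformly over good $\widehat\Xi$.

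*Proof.* We use the moment method of [24]. Let $X$ count the cycles of length at most $k$ that use a cut arc, so that $\mathcal E=\{X=0\}$. A bounded set of disjoint compatible stub pairs is matched with probability $(1+o(1))\prod m_s^{-1}$.

First consider copies of a fixed connected multigraph with $g$ independent cycles that avoid the cyclic pieces. The uncut edges of such a copy extend to a spanning tree. Exploring this tree takes $n$ choices of root and at most $\log n$ choices per step. Each remaining edge is then present with probability at most $n^{-1+\kappa+o(1)}$. The expected number of copies is at most $n^{1-(1-\kappa)g+o(1)}$, which vanishes for $g\ge2$.

Next consider copies that meet a cyclic piece and have a cut arc on a cycle. Rooting them in that piece bounds their expected number by $n^{-1+3\kappa+o(1)}$.

Now define matrices $K_\ell(s,s')=n_\ell(s,s')/m_s$ and put
$$\gamma=\sum_{i=1}^k\frac1{2i}\sum_{\ell_1+\dots+\ell_i\le k-i}\operatorname{tr}(K_{\ell_1}\cdots K_{\ell_i}).$$
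This sums the weights $\prod m_s^{-1}$ over closed sequences of uncut paths joined by $i$ cut arcs. In this weighting, each cut arc jumps to a uniform stub of the required kind. Sequences that repeat a vertex need two jumps to land in sets of size $n^{o(1)}$, so they have total weight at most $n^{-1+2\kappa+o(1)}$. Sequences through a given vertex have total weight at most $n^{-1+\kappa+o(1)}$. In particular, $\mathbb E[X\mid\widehat\Xi]=(1+o(1))\gamma+o(1)$.

The matrices have dimension $O(n^\kappa)$ and row sums at most $n^{o(1)}$. Between two good configurations, their entries differ by at most $n^{-1/2+3\kappa+o(1)}$. Thus $\gamma=\gamma_n+o(1)$ for a deterministic $\gamma_n$. This sequence is bounded, because $\mathbb EX=O(1)$ and good configurations have probability $\Omega(1)$.

In the $i$th factorial moment of $X$, vertex-disjoint tuples contribute $\gamma_n^i+o(1)$. All other tuples contribute $o(1)$ by the estimates above. The Bonferroni inequalities finish the proof. ∎

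### A.5 Summing over Labels

**Lemma 11.** There are constants $a_n>0$ such that, uniformly over sets $A$ of good $\Xi$,
$$P^+\big(A,\ |y|\le n^{3\kappa}\big)\le(1+o(1))\,a_n\,\mathbb E_{Q^+}[\Psi;A]\le(1+o(1))\,P^+(A).$$

*Proof.* **The density.** With respect to $Q^+$ and counting measure on labels, $(\sigma,\Xi)$ has density proportional to $\Psi(\Xi)\mu_\Xi(\sigma)\Phi$, where
$$\Phi=\exp\Big(-\tfrac12\,y_0^\top(W-d\mathbf 1\mathbf 1^\top)y_0\Big)\prod_\tau\Phi_\tau .$$
The first factor is $\exp(-\sum_{u,v}(W(\sigma_u,\sigma_v)-d)/2n)$, rewritten using $W\pi=d\mathbf 1$. The factor $\Phi_\tau$ is the average of $\prod\psi$ over the matchings of type $\tau$.

Draw $m_\tau$ independent label pairs from the law $\pi_a\pi_{a'}\psi(a,a')$. Then $\Phi_\tau$ is the probability that their two marginal count vectors take the given values, divided by the same probability under $\pi\otimes\pi$. Both laws have full support and the same marginals.

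We use the following local limit theorem [25]. A sum of $m$ i.i.d. bounded vectors, whose differences generate a lattice of fixed dimension $e$, takes a lattice value at displacement $z$ from its mean with probability
$$Cm^{-e/2}\exp\Big(-\frac{z^\top V^{-1}z}{2m}+O\big(m^{-1/2}(1+|z|/\sqrt m)^3\big)\Big),\qquad|z|\le m^{0.6}.$$
Here $V$ is the covariance of one summand.

The powers of $m$ cancel in $\Phi_\tau$. For $|y|\le2n^{3\kappa}$, the errors sum over $\tau$ to $O(n^{-1/2+12\kappa})$, and replacing $m_\tau$ by $\bar m_\tau$ costs no more. Hence, in this range,
$$\log\Phi=\text{const}+H(y)+o(1),$$
where $H$ is a deterministic quadratic form of norm $O(n^\kappa)$.

Put $I(x)=\mathbb E_{\mu_\Xi}[e^{H(y)};|y|\le x]$ and $x_0=n^{3\kappa}$. It remains to find a deterministic $\mathcal G$ with
$$I(x_0)\le(1+o(1))\,\mathcal G\le(1+o(1))\,I(x_0+2).\tag{6}$$

**A Gaussian approximation.** Let $g$ be an independent standard Gaussian vector in $\mathbb R^D$. Put $\eta=n^{-9\kappa}$, $\tilde y=y^\circ+\eta g$ and $V=\Sigma(\Xi)+\eta^2\mathrm{Id}$. We claim that, for $|z|\le2x_0$, the density of $\tilde y$ at $z$ is $1+o(1)$ times that of $\mathcal N(0,V)$.

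Let $\theta=V^{-1}z$, so that $|\theta|\le2n^{21\kappa}$. By Fourier inversion, the density equals
$$(2\pi)^{-D}\int\mathbb E\big[e^{\zeta\cdot\tilde y}\big]e^{-\zeta\cdot z}\,du,\qquad\zeta=\theta+iu.$$
The vector $y^\circ$ is a sum of at most $n$ independent centred vectors of norm at most $2B/\sqrt n$. For $|u|\le n^{10\kappa}$, Taylor expansion gives
$$\mathbb E e^{\zeta\cdot y^\circ}=\exp\big(\tfrac12\zeta^\top\Sigma\zeta+O(B^3n^{63\kappa-1/2})\big).$$
So the integrand there is $(1+o(1))\exp(-\frac12z^\top V^{-1}z-\frac12u^\top Vu)$.

For larger $u$, its modulus is at most $2\exp(-\frac12z^\top V^{-1}z-\frac12\eta^2|u|^2)$. Relative to the full Gaussian integral, this range contributes at most
$$2(\|V\|/\eta^2)^{D/2}\,P(|g|>n^\kappa)\le\exp\big(O(n^\kappa\log n)-n^{2\kappa}/4\big)=o(1).$$
This proves the claim.

Between two good configurations, $V$ changes by $O(n^{-1/2+3\kappa})$ in norm. The Gaussian log-density on $|z|\le 2x_0$ then changes by $O(n^{-1/2+45\kappa})=o(1)$. Consequently,
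$$\mathbb E\big[e^{H(\tilde y)};|\tilde y|\le x_0+1\big]=(1+o(1))\,\mathcal G$$
for a deterministic $\mathcal G$. Since $\operatorname{tr}V=O(B^2)$, we have $\mathcal G\ge e^{-O(n^{7\kappa})}$.

**Removing the noise.** If $|g|\le n^{4\kappa}$, then $|y-\tilde y|\le2n^{-5\kappa}$, including the contribution of the cyclic pieces. In the relevant ball this gives $H(y)-H(\tilde y)=O(n^{-\kappa})$. The event $|g|>n^{4\kappa}$ is independent of $y$ and has probability at most $e^{-n^{8\kappa}/5}$. It contributes at most $e^{O(n^{7\kappa})-n^{8\kappa}/5}=o(\mathcal G)$. Both inequalities in (6) follow. ∎

### A.6 Proofs of Theorem 3 and Proposition 4

Combine Lemmas 10 and 11 with the bound on bad configurations. After rescaling $a_n$, every event $A$ determined by $\Xi$ satisfies
$$P(A\mid\mathcal E)=(1+o(1))\,a_n\,\mathbb E_{Q^+}[\Psi;\,A\cap\{\Xi\text{ good}\}]+O(n^{-\kappa/2}).$$
The same holds for $P'$, with $\Psi'$ and $a'_n$.

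Let $U$ be an event determined by $\Xi$, of conditional probability at least $1/2$ in both models. Suppose $\log(\Psi/\Psi')$ is within $\varepsilon$ of a constant for all good $\Xi\in U$. Applying the formula to $A\cap U$ and to $U$ eliminates $a_n$ and $a'_n$:
$$P(A\mid\mathcal E)\le\frac{e^{2\varepsilon}+o(1)}{P'(U\mid\mathcal E)}\,P'(A\mid\mathcal E)+P(U^c\mid\mathcal E)+O(n^{-\kappa/2}).\tag{7}$$

**Finite $k$.** The hypothesis of Theorem 3 is $bL\le c\Lambda$. Let $U$ be the event that no uncut cycle is longer than $k$. By (5), we may take $\varepsilon=0$. By Lemma 9 and (4), $U^c$ has conditional probability $O(e^{-\kappa\Lambda/10})$ in both models. So the two laws of the view given $\mathcal E$ are within $o(1)$.

In the simple graphs, the counts of cycles up to length $k$ are tight, and the cycles are disjoint whp. The counts can be coupled to agree with probability $1-\delta_k-o(1)$. Given the counts and disjointness, the positions of the cycles are uniform in both models. The advantage is therefore at most $\delta_k+o(1)$.

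**The case $k=\infty$.** We may assume $\delta_\infty<1$. By (1), the numbers $\epsilon_j=\log(\operatorname{tr}M^j/\operatorname{tr}M'^j)$ satisfy $|\epsilon_j|=O(\vartheta^j)$ for some $\vartheta$ with $d\vartheta^2<1$.

Take a large finite $k$, and let $S$ sum $\epsilon_{\text{length}}$ over the uncut cycles longer than $k$. On good configurations, (5) shows that $\log(\Psi/\Psi')-S$ is constant. Whp these cycles are exactly the entirely rare cycles with length in $(k,R]$ whose depth-$r$ neighbourhood is unicyclic and has size at most $B$. We estimate that version of the sum under $P$, treating positive and negative terms separately.

Distinct counted cycles have disjoint depth-$L$ neighbourhoods. Lemma 8 for one and for two cycles therefore bounds each variance by $O(\sum_{j>k}d^j\epsilon_j^2)+o(1)$. A decorated cycle is entirely rare with the same probability in both models. So the two means differ by at most
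$$\sum_{j>k}|\epsilon_j|\,|\operatorname{tr}M^j-\operatorname{tr}M'^j|+o(1).$$
Both bounds are $O((d\vartheta^2)^k)+o(1)$, with a constant independent of $k$.

Given $\varepsilon>0$, choose $k$ so large that $U=\{|S-s_n|\le\varepsilon\}$ has probability at least $1-\varepsilon$ in both simple models, for a common deterministic $s_n$. By (7), the distance between the views given $\mathcal E$ is
$$O\big(\varepsilon+P(U^c\mid\mathcal E)+P'(U^c\mid\mathcal E)\big)+o(1),$$
with an absolute constant. This bound is trivial if either probability exceeds $1/2$. Averaging over the coupled cycle counts gives advantage at most $\delta_k+O(\varepsilon)+o(1)$. Since $\delta_k\le\delta_\infty$ and $\varepsilon$ is arbitrary, Theorem 3 follows. ∎

**Proof of Proposition 4.** Fixing the controller's messages gives one of $2^{bL}$ ordinary networks. The event that the controller sends those messages and the output is 1 is determined by that network's view. Apply (7) to each of these disjoint events and sum.

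For finite $k$, the additive errors total $O(2^{bL}e^{-\kappa\Lambda/10})=o(1)$. For a cospectral task, use $k=2$ in Section A.3 and let $U$ be the whole space, since $\Psi=\Psi'$ on good configurations. The errors then total $O(2^{bL}n^{-\kappa/2})=o(1)$. Conclude as before. ∎

## B Proofs of the Upper Bounds

### B.1 Fingerprints from the Graph

Let $p=2^\beta$, with $\beta$ above a large constant, and let $T$ be even. With constant features, the *stream* of $v$ is $(x_1(v),\dots,x_T(v))$, where
$$x_0\equiv1,\qquad x_{t+1}(v)=\sum_{u\sim v}x_t(u)\bmod p .$$
Thus $x_t(v)$ counts walks of length $t$ from $v$, modulo $p$.

Let $\Gamma$ be a vertex set and $v\in\Gamma$. A vertex at distance $t$ from $\Gamma$ is *private* to $v$ if it has exactly one shortest path to $\Gamma$, and that path ends at $v$. Call $v$ *rich* if it has at least $p$ private vertices at each distance $t\in[T/2,T)$.

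**Lemma 12.** Fix $V_0\subset\Gamma$ and $v_0\in\Gamma\setminus V_0$, and condition on any edges inside $\Gamma$. Consider the event that all vertices of $V_0$ are rich and have the stream of $v_0$, and that at most $n/2$ vertices lie within distance $T$ of $\Gamma$. Its probability is at most $p^{-|V_0|T/6}$.

*Proof.* Condition on the labels and explore by distance from $\Gamma$. We have
$$x_{t+1}(v)\equiv\sum_u\#\{\text{walks of length }t\text{ from }v\text{ to }u\}\cdot\deg u .$$
The coefficients and the private vertices at level $t$ are known once all edges incident to earlier levels are exposed. A vertex at level $t$ that is private to $v$ has coefficient 1 for $v$ and 0 for the rest of $\Gamma$.

Expose the remaining edges at level $t$, except those from private vertices of $V_0$ to unexplored vertices. This fixes $x_{t+1}(v_0)$. For each $v\in V_0$, it fixes $x_{t+1}(v)$ up to a sum of independent Bernoulli variables with variance $\Omega(p)$, and these sums are independent. Such a sum is unimodal with largest atom $O(p^{-1/2})$. Each residue therefore has probability at most $1/p+O(p^{-1/2})\le p^{-1/3}$. Multiply over $V_0$ and the $T/2$ levels. ∎

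**Certifying richness.** Fix a constant $\ell_0$ and let $A_0=[n]$. Put $v$ in $A_{s+1}$ if three non-backtracking walks from $v$, with distinct first edges and lengths in $[1,\ell_0]$, end in $A_s$. These sets decrease. Call the vertices of $A_T$ *eligible*.

Each step takes $\ell_0$ layers and $O(\ell_0)$ bits. For each $i\le\ell_0$, a node stores the number, capped at three, of its edges that start such a walk of length at most $i$. Whether a given edge starts one follows recursively from the flags and stored numbers at its two ends.

If one of the three branches at an eligible vertex is a tree, it contains a binary tree whose edges are subdivided to length at most $\ell_0$. It then has at least $2^{\lfloor(t-1)/\ell_0\rfloor}$ vertices at each depth $t\le T$. This is at least $p$ for $t\ge T/2$, provided that
$$T\ge2\ell_0\beta+2.\tag{8}$$

For suitable $\ell_0$, a Galton–Watson root lies in every $A_s$ with probability at least some $\rho>0$. To see this, follow [26]. Let $x$ be half the survival probability, and choose $\ell$ with $P({\rm Bin}(Z_\ell,x)\ge2)\ge x$. By induction, with probability at least $x$, the generations divisible by $\ell$ contain an infinite binary tree starting at the root. It suffices that three children of the root have this property, with $\ell_0=2\ell$. For large $d$ we may take $x=1/2$ and $\ell=\ell_0=1$, and then $\rho\to1$ as $d\to\infty$.

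With random features, we instead declare every vertex eligible and read independent uniform streams from $\omega_v$. The bound of Lemma 12 then holds without richness.

### B.2 Proof of Theorem 5

Put $\beta=\lfloor b/3\rfloor$. Let $T$ be the least even integer above $C_1\sqrt{k\log n/b}$, and let $J=\lceil T/k\rceil$. Then $T\to\infty$. For large $C_1$, condition (8) holds whenever $b\le(\log n)^{1/3}$.

**The network.** After computing eligibility, the network runs three stages.

1. *Propose cycles.* Give each node a name of $i_0$ bits, either random or equal to $x_1,\dots,x_{i_0}$ modulo 2. An eligible node *closes at* $j\in[3,k]$ if a non-backtracking walk of length $j$ leads from it to an eligible node of the same name. Take the least such $j$. A closing node is a *leader* if it minimizes $(j,\text{name})$ among closing nodes within distance $k$. A node receives the tag $(j,i)$ if it is at position $i\le j/2$ on a non-backtracking walk of length $j$ between leaders that close at $j$. If several tags apply, take the least. A node that sees a degree above a constant $\Delta$ within distance $3k$ receives no tag.
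2. *Compare streams.* A tagged node dies unless the tags of its tagged neighbours are those it would see on a $j$-cycle tagged by distance from one vertex. Nodes tagged $(j,0)$ emit their streams, and each node tagged $(j,i)$ relays symbols from $(j,i-1)$. A node with $i=\lfloor j/2\rfloor$ dies if the two streams meeting there disagree. For odd $j$, they meet across an edge.
3. *Spread failures.* For $kJ$ layers, a tagged node dies if it has a dead tagged neighbour.

For each $j$, the readout counts the survivors tagged $(j,0)$.

The tag is a function of a named unfolding tree of bounded depth and degree, so Stage 1 takes $O(1)$ bits and layers. The later stages store two symbols and $O(1)$ further bits. For $b\ge b_0$ this is a plain $b$-bit network of depth $(\ell_0+2)T+O(1)$.

**True cycles are counted.** Choose $\Delta$, and then $i_0$, large. We claim that, with probability at least $1-\varepsilon/4$, the $5k$-neighbourhood of every cycle of length at most $k$ is unicyclic, has degrees at most $\Delta$, and gives distinct names to its eligible vertices.

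Only the claim about names from constant features needs an argument. Take distinct eligible $u,v$, with $u$ at least as far from the cycle as $v$. The subtree hanging from $u$ avoids $v$ and survives to depth $i_0$. In the decorated cycle, reveal everything else and then reveal this subtree by generations. Both $x_t(v)$ and $x_t(u)-Z_t$ are known before its generation $t$ is drawn. For $t>5k$, and while the subtree survives, the two parities agree with probability at most $(1+e^{-2d})/2$. A union bound over the boundedly many pairs proves the claim.

On this event, a node within distance $4k$ of the cycle can close only by returning to itself. All such nodes are within distance $k$ of each other, and those on the cycle have the smallest $j$. So a cycle with an eligible vertex has exactly one nearby leader, which lies on it. Its vertices are tagged correctly, their other neighbours are untagged, and none of them dies.

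**Nothing else is counted.** Follow the tags from a surviving leader. Either it lies on a $j$-cycle with no other leader, or there is

- a cycle of length $jJ'$ with $2\le J'\le J$ evenly spaced leaders, or
- a path with $J$ leaders at spacing $j$.

In both cases the leaders are eligible and have equal streams. Let $\Gamma$ be this cycle or path. By Lemma 8, whp its neighbourhood of radius $O(T)$ is small and has at most one cycle.

If $\Gamma$ is a cycle, all its leaders are therefore rich. If $\Gamma$ is a path, the neighbourhood consists of $\Gamma$, a breadth-first forest and at most one further edge. That edge touches at most two trees, so all but two leaders are rich. By Lemma 12, the probability of either case is at most
$$o(1)+k\sum_{J'\ge2}w^{kJ'}p^{-(J'-1)T/6}+k\,n\,w^{kJ}J^3\,p^{-(J-3)T/6}.$$
This tends to zero for large $C_1$.

**Conclusion.** With probability at least $1-\varepsilon/3$, the readout obtains, for every $j\le k$, the number of $j$-cycles containing an eligible vertex. With random features these are all the cycles, which proves (a).

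With constant features, Lemma 8 and factorial moments give independent Poisson limits with means $\rho_j\lambda_j$. Here $\rho_j\ge\rho$ is the probability that some vertex of a decorated $j$-cycle lies in every $A_s$. It is the same in both models. Further thinning cannot increase total variation, so these limits are at distance at least $\delta_k^\rho$. This proves (b). ∎

### B.3 Proof of Theorem 6

Suppose the task is spectrally separated. By (1), some finite $k$ has $\delta_k>1-\varepsilon/2$, and Theorem 5(a) gives the upper bound. Theorem 3 with $k=2$ gives the lower bound.

Otherwise, take $\varepsilon<1-\delta_\infty$. Theorem 3 with $k=\infty$ gives the lower bound. For the upper bound, let each node emit random bits for $\lceil3\log_2n/b\rceil$ layers. Whp all transcripts are distinct, so the view determines the graph. The readout then applies the assumed test. ∎

## C Proof of Theorem 7

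**Modularity separates the classes.** As in [27], we compare with a population quantity. Define
$$\mathfrak m=\sup_x\sum_i\sum_{a,a'}x_{ai}x_{a'i}\,\pi_a\pi_{a'}\big(\psi(a,a')-1\big),$$
where $x$ ranges over fractional assignments of the labels to finitely many clusters. In all four models, $\psi-\mathbf 1\mathbf 1^\top$ is positive semidefinite. The objective is then convex, so hard assignments are optimal.

For Granular-Hierarchies, this gives $\mathfrak m=\alpha(1-\sum_a\pi_a^2)$, which differs between the classes. For the ring, three adjacent pairs give $\mathfrak m\ge5/18$. For $K_{3,3}$, suppose cluster $i$ has $l_i$ and $r_i$ communities on the two sides. The objective is $\frac13-\sum_i(l_i^2+r_i^2)/54\le4/18$.

Let $\mathbf A$ be the adjacency matrix. By Bernstein's inequality and a union bound, whp
$$\big|\mathbf 1_S^\top(\mathbf A-\mathbb E[\mathbf A\mid\sigma])\mathbf 1_{S'}\big|=O(n\sqrt d)\qquad\text{for all }S,S'\subset[n],$$
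with a constant independent of $d$. Assigning independent random signs to the clusters extends this bound to the total within-cluster edge count of any partition. Grouping clusters by the sign of their error extends it to the sum of absolute volume errors. Hence every induced subgraph on at least $(1-\xi)n$ vertices has maximum modularity
$$\mathfrak m+O(\xi+d^{-1/2}).\tag{9}$$

**Part (a).** The task is spectrally separated. Apply Theorem 3 with $k=2$, and Theorem 5(b) with $k$ large.

**Part (b).** The task is cospectral, so Theorem 3 with $k=\infty$ gives the lower bound.

For the upper bound, take $\beta=b$ and $\ell_0=1$. Let the transcript be the stream, with $T$ the least even integer above $18\log_2n/b$. For $b_0\le b\le(\log n)^{1/3}$, condition (8) holds and $2T+1\le c_0\log n$.

Suppose $u$ is eligible and its ball of radius $2T$ is a tree. For any $v\ne u$, one of its three branches avoids $v$, so $u$ is rich with respect to $\Gamma=\{u,v\}$. Lemma 12 bounds the probability of a collision by $n^{-3}$ for each pair. Thus whp every such $u$ has a unique transcript. By (2), there are at least $(\rho-o(1))n$ of them whp.

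The view determines the subgraph induced on the vertices with unique transcripts. Since $\rho\to1$ as $d\to\infty$, (9) shows that its maximum modularity identifies the class whp.

**Part (c).** In a padded subgraph, one layer gives each core node its numbers of core and halo neighbours. Summing them gives the internal edge count $e_i$ and the volume $v_i$ of cluster $i$. The modularity is a function of $\sum_ie_i$, $\sum_iv_i$ and $\sum_iv_i^2$, so it has the form of the readout in [1]. Capping the node counts at a large constant changes it arbitrarily little whp, so $b_0$ bits suffice. By (9) with $\xi=0$, it identifies the class whp. ∎
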